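\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\ef}{\mathbb{F}}
\newcommand{\efq}{\ef_q}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bu}{\bs{u}}

\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\loss}{loss}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem*{remark}{Remark}

\title[The entropy of a function plus a scalar map]{The entropy of a
function plus a scalar map: smaller Kakeya sets in $\mathbb{F}_3^n$ and a
larger sum-difference exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $\bA$ uniform on $\efq^n$, we ask how small the entropy of
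$f(\bA)+k\bA$ can be, on average over the scalar $k\in\efq$. For $q=3$
and large $n$, we show that the coordinatewise square, the example of
Shany and Zamir, is not the minimizer. In fact, $\ef_3^n$ contains a
Kakeya set of size $O(n^{3/2}12^{n/4})$, which lowers the base of the
exponential from $1.8898\ldots$ to $1.8612\ldots$. The construction uses
a random lattice in Euclidean space. It also raises the lower bound on the
Katz--Tao sum-difference exponent for $x$, $y$, $x+y$ from
$1.77898\ldots$ to $\log 12/\log 4=1.79248\ldots$. Finally, we show that
every sum-difference exponent over the integers is the best constant in
a scale-invariant inequality for differential entropies. Neither of the
two numerical bounds is shown to be optimal.
\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\efq^n\to\efq^n$ be any function, and let $\bA$ be uniform
on $\efq^n$. Shany and Zamir \cite{SZ} proved that adding a random
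diagonal map to $f$ restores most of the entropy: on average over
$k_1,\ldots,k_n$, the entropy of $f(\bA)+(k_1A_1,\ldots,k_nA_n)$ falls
short of\footnote{We write $\log$ for $\log_2$, $H$ for Shannon entropy,
and $h$ for differential entropy.} $\log(q^n)$ by at most
$n\log(2-1/q)$. They also found that for the square
$f(\bx)=(x_1^2,\ldots,x_n^2)$, the Shannon entropy falls short by exactly
$n(1-1/q)$. What happens when the $n$ multipliers are replaced by a single
one? Is the square then the worst function?

To make this precise, put $g_k(\bx):=f(\bx)+k\bx$ for $k\in\efq$, and
$$
\loss(f):=\log(q^n)-\frac1q\sum_{k\in\efq}H(g_k(\bA)),\qquad
\delta_q:=\sup_{n,f}\frac{\loss(f)}{n}.
$$
The square still has loss $n(1-1/q)$, so the question is whether
$\delta_q=1-1/q$. For $q=2$ it is, because $g_0(\bA)$ and $g_1(\bA)$
together determine $\bA$.

The problem in \cite{SZ} came from a channel whose interference is the
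product of two states \cite{Zamir}, and a single multiplier corresponds to
one of the states being constant over the block. This case is also a
well-known problem in geometry. Recall that $K\subseteq\efq^n$ is a {\it
Kakeya set} if it contains a line in every direction, and let $s_q(n)$ be
the least size of such a set. We will see that $\delta_q$ determines the
exponential growth of $s_q(n)$. Dvir, Kopparty, Saraf and Sudan
\cite{DKSS} proved that
\begin{equation}\label{eq:dkss}
s_q(n)\geq \left(\frac{q}{2-1/q}\right)^n,
\end{equation}
and Bukh and Chao \cite{BC} determined $s_q(n)$ asymptotically for fixed
$n$ and growing $q$. For fixed $q\geq3$ and growing $n$, even the base of
the exponential is unknown. For $q=3$, the best bounds that we know of are
\begin{equation}\label{eq:old}
(1.8207\ldots)^n=3^{6n/11}\leq s_3(n)\leq
\left(\frac{27}{4}\right)^{n/3+o(n)}=(1.8898\ldots)^{n+o(n)}.
\end{equation}
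The lower bound follows from the inequality of Katz and Tao \cite{KT}
recalled next. The upper bound is Theorem 8 of \cite{KLSS}, and its base
$3\cdot2^{-2/3}$ is exactly the one that corresponds to the square.

The analogous problem over the integers is the sum-difference problem of
Bourgain \cite{Bou}. Let $L_0,L_1,\ldots,L_m$ ($m\geq2$) be pairwise
non-proportional linear forms in two variables, each with coprime integer
coefficients. The {\it sum-difference exponent}
$\SD(L_1,\ldots,L_m;L_0)\in[1,2]$ is the least $\gamma$ such that
$|G|\leq(\max_{i\geq1}|L_i(G)|)^\gamma$ for every finite
$G\subset\zz^2$ on which $L_0$ is injective. The arithmetic Kakeya
conjecture asserts that these exponents come arbitrarily close to 1 (see
\cite{GR}). In the basic case, the best bounds that we know of are
$$
1.77898\ldots\leq\SD(x,y,x+y;\,x-y)\leq 11/6.
$$
The upper bound is from \cite{KT}, and holds in every abelian group. The
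lower bound is due to Lemm \cite{Lemm}, who improved Ruzsa's value
$\log27/\log(27/4)$. The computer search in \cite{GGTW} did not change
the digits shown.

Our main results are the following. The first says that over $\ef_3$, the
square is not the worst function when $n$ is large.

\begin{theorem}\label{thm:entropy}
There is an absolute constant $C$ such that for every $n\geq1$, some
$f\colon\ef_3^n\to\ef_3^n$ satisfies
$$
H(g_k(\bA))\leq\frac n4\log12+\frac32\log n+C\qquad\text{for all }
k\in\ef_3.
$$
In particular, $\delta_3\geq\frac34\log3-\frac12=0.6887\ldots>\frac23$.
\end{theorem}

We prove this in a stronger form, which improves (\ref{eq:old}) by an
exponential factor.

\begin{theorem}\label{thm:kakeya}
We have $s_3(n)=O(n^{3/2}\,12^{n/4})$, where $12^{1/4}=1.8612\ldots$.
\end{theorem}

Indeed, given a Kakeya set $K\subseteq\efq^n$, choose $f(\bx)$ so that
$f(\bx)+\efq\bx\subseteq K$. Every $g_k$ then takes its values in $K$, so
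that
\begin{equation}\label{eq:easy}
H(g_k(\bA))\leq\log|K|\qquad\text{for all }k\in\efq.
\end{equation}
Thus Theorem \ref{thm:entropy} follows from Theorem \ref{thm:kakeya}.

Although Theorem \ref{thm:kakeya} concerns a finite field, the set is
built in Euclidean space. We take the zero-sum triples of integer vectors
in a ball, keep those in one coset of a random lattice, and reduce modulo
3 only at the end. Without the reduction, we get the following.

\begin{theorem}\label{thm:sd}
Let $a,b$ be coprime integers with $M:=\max(|a|,|b|,|a-b|)\geq2$, and put
$$
\gamma:=2-\frac{\log(4/3)}{2\log M}.
$$
There is $c=c(M)>0$ such that for every $N\geq2$, there is a finite set
$G\subset\zz^2$ on which each of $x$, $y$, $x+y$ takes at most $N$ values,
$ax+by$ is injective, and $|G|\geq cN^{\gamma}/\log N$. In particular,
$$
\SD(x,y,x+y;\,x-y)\geq\frac{\log12}{\log4}=1.79248\ldots.
$$
\end{theorem}

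Since $2x,\,x+y,\,2y$ is an arithmetic progression with difference $y-x$,
it follows that for large $N$, a set of $N$ integers can contain
three-term progressions with more than $N^{1.7924}$ distinct differences.
For growing $M$, Tao \cite{Tao} showed that $2-\SD(x,y,x+y;\,ax+by)$ has
order $1/\log M$, and Theorem \ref{thm:sd} gives an explicit constant on
one side.

The use of a random coset applies to all systems of forms. It shows that
continuous distributions are legitimate examples for the discrete problem,
and that they suffice.

\begin{theorem}\label{thm:cont}
For forms $L_0,\ldots,L_m$ as above, $\SD(L_1,\ldots,L_m;L_0)$ is the
least $\gamma\geq1$ such that
\begin{equation}\label{eq:cont}
2h(L_0Z)-h(Z)\leq\gamma\Big(\max_{i\geq1}h(L_iZ)+h(L_0Z)-h(Z)\Big)
\end{equation}
for every random vector $Z$ in $\rr^2$ with a continuous, compactly
supported density.
\end{theorem}

This explains the constant in Theorem \ref{thm:sd}. For the forms
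$x,y,x+y$ and $L_0=x-y$, evaluate (\ref{eq:cont}) at a Gaussian pair with
equal variances and correlation $-1/2$. The left side is
$\frac12\log12$, and the expression in parentheses is 1.

Finally, (\ref{eq:easy}) has a converse for every $q$. It is a standard
typical-set argument, close to those of \cite{GR}.

\begin{proposition}\label{prop:growth}
For every prime power $q$, we have
$\lim_{n\to\infty}s_q(n)^{1/n}=q\,2^{-\delta_q}$. Consequently,
$1-1/q\leq\delta_q\leq\log(2-1/q)$.
\end{proposition}

So the bound of \cite{SZ} on the Shannon entropy remains true with a
single multiplier. For $q=3$, Theorem \ref{thm:entropy} and (\ref{eq:old})
give $0.6887<\delta_3<0.7205$. We do not determine $\delta_3$, and we do
not improve on the square for any $q\geq4$.

Several ingredients below are familiar. Binning by the cosets of a random
linear map goes back to K\"orner and Marton \cite{KM}, and random lattices
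of this kind are studied in \cite{Loe}. Integer points of high-dimensional
bodies were used in additive problems by Behrend \cite{Beh} and by
Hennecart, Robert and Yudin \cite{HRY}. Gaussian-like distributions on
$\zz^2$ appear in \cite{GGTW,Tao}. The transfer of scale-invariant entropy
inequalities between $\zz$ and $\rr$ is as in \cite{MW}, and Lemma
\ref{lem:rotate} is the random rotation trick used in \cite{KLSS}. What is
new is the use of a random coset to remove repeated directions. This
divides the number of pairs by about the square of the index of the
lattice, and the size of each projection by about the index.

\section{Proof of Theorem \ref{thm:kakeya}}

We begin with the step that removes repeated directions. Let $\Omega$ be a
nonempty finite set of pairs $z=(\by_0,\by_1)$ of vectors in $\zz^d$. An
integer linear form $L=ax+by$ acts on pairs by
$L(z):=a\by_0+b\by_1\in\zz^d$. Fix such forms $L_1,\ldots,L_m$ and a
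function $D$ on $\Omega$, to be thought of as the direction. A {\it rival}
of $z$ is an element $z'\neq z$ of $\Omega$ with $D(z')=D(z)$. Its {\it
rank}, which is 1 or 2, is the rank of the $2\times d$ matrix $z'-z$. Call
a prime $P$ {\it admissible} if reduction modulo $P$ preserves the rank of
$z'-z$ for all $z,z'\in\Omega$, and is injective on each $L_i(\Omega)$.

\begin{lemma}\label{lem:coset}
Suppose that every $z\in\Omega$ has at most $N_1$ rivals of rank 1 and at
most $N_2$ rivals of rank 2. Let $P$ be an admissible prime with
$N_1/P+N_2/P^2\leq1/4$. Then there is $G\subseteq\Omega$ on which $D$ is
injective, such that
$$
|G|\geq\frac{|\Omega|}{2P^2}\qquad\text{and}\qquad
|L_i(G)|\leq1+\frac{4m\,|L_i(\Omega)|}{P}\quad(1\leq i\leq m).
$$
\end{lemma}

\begin{proof}
Let $\varphi\colon\zz^d\to\ef_P$ be a uniformly random homomorphism, and
give $z$ the {\it label} $(\varphi(\by_0),\varphi(\by_1))$. Call $z$ {\it
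good} if no rival has the same label as $z$ and, for every $i$, at most
$4m|L_i(\Omega)|/P$ vectors $\bu\in L_i(\Omega)\setminus\{L_i(z)\}$
satisfy $\varphi(\bu)=\varphi(L_i(z))$.

By admissibility, a rival of rank $j$ has the same label as $z$ with
probability $P^{-j}$. So the first condition fails with probability at
most $1/4$. For each $i$, the expected number of vectors $\bu$ as above is
less than $|L_i(\Omega)|/P$. By Markov's inequality, the second condition
fails with probability at most $m\cdot1/(4m)=1/4$. Hence for some
$\varphi$, at least half of $\Omega$ is good.

There are $P^2$ labels, so some set $G$ of at least $|\Omega|/(2P^2)$ good
pairs has a common label. No two elements of $G$ are rivals, so $D$ is
injective on $G$. Also, $\varphi$ is constant on $L_i(G)$, since
$\varphi(L_i(z))$ is determined by the label of $z$. The second condition,
for any one $z\in G$, now gives the bound on $|L_i(G)|$.
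\end{proof}

Next we choose $\Omega$. Let $d\geq3$ and $r\geq1$. Let $B$ be the set of
integer points in the closed Euclidean ball of radius $r$ about the origin
in $\rr^d$, and let $V$ be the volume of this ball. Put
\begin{equation}\label{eq:omega}
\Omega:=\{(\by_0,\by_1):\ \by_0,\by_1,\by_2\in B\},\qquad
\text{where }\by_2:=-\by_0-\by_1,
\end{equation}
and take $L_1,L_2,L_3$ to be $x,y,x+y$. Then $L_i(\Omega)\subseteq B$.
Every prime $P>8r^2$ is admissible, because a difference of two points of
$B$ has entries of absolute value at most $2r$, and the $2\times2$ minors
of $z'-z$ have absolute value at most $8r^2$. By placing a unit cube at
each integer point, we see that for $j>0$, a ball of radius $r/j$ with any
center contains at most
\begin{equation}\label{eq:ball}
V\left(\frac1j+\frac{\sqrt d}{2r}\right)^d
\end{equation}
integer points. Below, $\sim$ refers to $r\to\infty$ with $d$ fixed. For
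example, $|B|\sim V$.

\begin{lemma}\label{lem:volume}
There is a number $\omega=\omega(d)\geq(3/4)^{d/2}/(2d)$ such that
$|\Omega|\sim\omega V^2$. For each class in $\ef_3^d$, the number of pairs
in $\Omega$ with $\by_1-\by_0$ in that class is $\sim3^{-d}\omega V^2$.
\end{lemma}

\begin{proof}
The set $\Omega$ consists of the integer points of $rQ$, where
$Q\subset\rr^{2d}$ is the convex body defined by
$|\by_0|,|\by_1|,|\by_0+\by_1|\leq1$. Prescribing $\by_1-\by_0$ modulo 3
selects a coset of a sublattice of index $3^d$. So both asymptotic
formulas hold with $\omega:=\operatorname{vol}(Q)/v_d^2$, where $v_d$ is
the volume of the unit ball in $\rr^d$.

Fix $\bs s=\by_0+\by_1$ with $|\bs s|\leq1$, and let $\bs e$ be a unit
vector parallel to $\bs s$. The convex set
$\{\by_0:|\by_0|\leq1,\ |\bs s-\by_0|\leq1\}$ contains the two points
$(\bs s\pm\bs e)/2$. It also contains the $(d-1)$-dimensional ball of
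radius $\sqrt3/2$ that is centered at $\bs s/2$ and perpendicular to
$\bs e$. Hence it contains a double cone of volume
$v_{d-1}(\sqrt3/2)^{d-1}/d$. Since $v_d\leq2v_{d-1}$, this volume is at
least $v_d(3/4)^{d/2}/(2d)$. Integrating over $\bs s$ gives the bound on
$\omega$.
\end{proof}

The last lemma passes from many directions to all of them.

\begin{lemma}\label{lem:rotate}
Suppose that $K_0\subseteq\efq^n$ contains a translate of $\efq\bx$ for at
least a fraction $\theta>0$ of the nonzero vectors $\bx$. Then
$s_q(n)\leq\lceil\theta^{-1}n\ln q\rceil\cdot|K_0|$.
\end{lemma}

\begin{proof}
Take the union of the images of $K_0$ under
$\ell:=\lceil\theta^{-1}n\ln q\rceil$ independent, uniformly random
invertible linear maps. For a fixed $\bx\neq0$, the union contains no
translate of $\efq\bx$ with probability at most
$(1-\theta)^\ell\leq q^{-n}$. There are fewer than $q^n$ such vectors.
\end{proof}

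\begin{proof}[Proof of Theorem \ref{thm:kakeya}]
We may assume that $n$ is large. Use (\ref{eq:omega}) with $d=n$, and let
$D(z)$ be the class of $\by_1-\by_0$ in $\ef_3^n$. By the prime number
theorem, we can choose a prime $P=P(r)$ with
$P\sim3V\sqrt{3^{-n}\omega}$. It is admissible for large $r$, since $V$
grows like $r^n$. By Lemma \ref{lem:volume},
\begin{equation}\label{eq:beta}
\frac VP\to\beta:=\frac13\sqrt{\frac{3^n}{\omega}}
\leq\frac{\sqrt{2n}}{3}\,12^{n/4}.
\end{equation}
The same lemma allows us to take $N_2\sim3^{-n}\omega V^2$, so that
$N_2/P^2\to1/9$.

We now count the rivals $z'$ of rank 1 of a given $z$. For such a rival,
$$
\by_t'=\by_t+m_t\bw\qquad(t=0,1,2),
$$
where $\bw\in\zz^n$ has coprime entries, and the $m_t$ are integers with
sum zero, not all zero. Since $D(z')=D(z)$ and $\bw\not\equiv0\pmod3$, we
have $m_0\equiv m_1\pmod3$. Put $j:=\max_t|m_t|$. If $j=1$, then
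$(m_0,m_1,m_2)$ is a permutation of $(1,-1,0)$, which contradicts the
congruence. Also $j\leq j|\bw|\leq2r$. Thus $2\leq j\leq2r$.

For each $j$ there are $6j$ integer triples with sum zero and
$\max_t|m_t|=j$. Fix one, and fix $t$ with $|m_t|=j$. The condition
$\by_t+m_t\bw\in B$ confines $\bw$ to a ball of radius $r/j$. By
(\ref{eq:ball}), we may therefore take
$$
N_1:=V\sum_{2\leq j\leq2r}6j\left(\frac1j+\frac{\sqrt n}{2r}\right)^n.
$$
The $j$th term of the sum is at most $6(1+\sqrt n)^nj^{1-n}$. So dominated
convergence and (\ref{eq:beta}) give
$$
\lim_{r\to\infty}\frac{N_1}{P}=6\beta\sum_{j\geq2}j^{1-n}
\leq12\beta\,2^{-n}\sum_{j\geq2}\left(\frac2j\right)^2
\leq\frac{32\sqrt{2n}}{3}\left(\frac{12^{1/4}}{2}\right)^n.
$$
As $12^{1/4}<2$, the right side is less than $1/9$ for large $n$. Hence
Lemma \ref{lem:coset} applies once $r$ is large enough.

Since $|\Omega|/(2P^2)\to3^n/18$ and $|B|/P\to\beta$, we obtain a set $G$
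of at least $3^n/20$ pairs with distinct values of $D$, on which each of
$\by_0,\by_1,\by_2$ takes at most $2+12\beta$ values. Let
$K_0\subseteq\ef_3^n$ consist of the reductions of all these values. Then
$|K_0|=O(\sqrt n\,12^{n/4})$.

For $z\in G$, we have $\by_2\equiv\by_0+2(\by_1-\by_0)\pmod3$, so the
reductions of $\by_0,\by_1,\by_2$ form a translate of $\ef_3D(z)$. Thus
$K_0$ contains a translate of $\ef_3\bx$ for at least $3^n/20-1$ nonzero
vectors $\bx$. Lemma \ref{lem:rotate} with $\theta=1/21$ finishes the
proof.
\end{proof}

\section{Proof of Theorems \ref{thm:sd} and \ref{thm:cont}}

Both proofs produce sets of pairs of vectors, and these can be replaced by
pairs of integers. Indeed, let $G\subset(\zz^d)^2$ be a finite set on
which $L_0$ is injective. For a large integer $T$, the homomorphism
$\psi(\bu):=\sum_iu_iT^i$ is injective on $L_0(G)$. Apply $\psi$ to both
vectors of each pair. The result is a subset of $\zz^2$ of size $|G|$ on
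which $L_0$ is injective, and whose image under any integer form $L$ has
at most $|L(G)|$ elements. We call this {\it flattening}.

\begin{proof}[Proof of Theorem \ref{thm:sd}]
Fix $d\geq3$, use (\ref{eq:omega}), and let $D(z):=a\by_0+b\by_1$. Since
$a$ and $b$ are coprime, every rival $z'$ of $z$ satisfies
$$
(\by_0'-\by_0,\ \by_1'-\by_1,\ \by_2'-\by_2)=(b\bw,\ -a\bw,\ (a-b)\bw)
$$
for some $\bw\in\zz^d$. So we may take $N_2=0$. One of the three
coefficients has absolute value $M$, which confines $\bw$ to a ball of
radius $r/M$. By (\ref{eq:ball}), we may take $N_1\sim VM^{-d}$.

Choose a prime $P\sim5VM^{-d}$, and apply Lemma \ref{lem:coset} with $r$
large. Note that $M^\gamma=M^2\sqrt{3/4}$. By Lemma \ref{lem:volume},
$$
\frac{|\Omega|}{2P^2}\to\frac{\omega M^{2d}}{50}\geq
\frac{M^{\gamma d}}{100d},\qquad
1+\frac{12|B|}{P}\to1+\frac{12}{5}M^d<3M^d.
$$
After flattening, we have a set of at least $M^{\gamma d}/(101d)$ points
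of $\zz^2$ on which $ax+by$ is injective, and on which each of $x,y,x+y$
takes at most $3M^d$ values.

Given $N\geq3M^3$, take the largest $d$ with $3M^d\leq N$. Then
$M^d>N/(3M)$ and $d\leq\log N$, which gives the required bound. For
smaller $N$, take a single point and decrease $c$. For $(a,b)=(1,-1)$, we
have $M=2$ and $\gamma=\log12/\log4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Put $\sigma:=\SD(L_1,\ldots,L_m;L_0)$. We first show that every finitely
supported random vector $U$ in $\zz^2$ satisfies
\begin{equation}\label{eq:discrete}
2H(L_0U)-H(U)\leq\sigma\Big(\max_{i\geq1}H(L_iU)+H(L_0U)-H(U)\Big).
\end{equation}
Write $\rho:=H(U\mid L_0U)$ and $\eta:=\max_{i\geq1}H(L_iU)$. Then
(\ref{eq:discrete}) reads $H(U)-2\rho\leq\sigma(\eta-\rho)$. Note that
$\eta\geq\rho$, since $L_0U$ and $L_1U$ together determine $U$.

By continuity, we may assume that the probabilities of $U$ are rational.
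Let $d$ be a multiple of their common denominator. Let $\Omega$ be the set
of sequences of $d$ points of $\zz^2$ whose empirical distribution is the
law of $U$, regarded as pairs of vectors in $\zz^d$, and let $D:=L_0$. By
the usual bounds on type classes \cite[Ch.~2]{CK},
$$
|\Omega|=2^{dH(U)-o(d)},\qquad|L_i(\Omega)|\leq2^{d\eta}\quad(i\geq1),
$$
and every fiber of $D$ has at most $2^{d\rho}$ elements. All rivals have
rank 1, since $L_0(z'-z)=0$.

The entries of the vectors are bounded independently of $d$. Hence there
is a constant $c\geq4$, depending only on $U$ and the forms, such that all
primes $P\geq c$ are admissible. Choose a prime $P$ between $c2^{d\rho}$
and $2c2^{d\rho}$. Lemma \ref{lem:coset}, flattening, and the definition
of $\sigma$ give
$$
2^{d(H(U)-2\rho)-o(d)}\leq\big(1+m2^{d(\eta-\rho)}\big)^\sigma.
$$
Letting $d\to\infty$ proves (\ref{eq:discrete}).

Now let $Z$ have a continuous, compactly supported density $p$. For large
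$r$, let $U_r$ take the value $u\in\zz^2$ with probability proportional to
$p(u/r)$. By Riemann sums, $H(U_r)-2\log r\to h(Z)$ as $r\to\infty$. Each
$L_i$ has coprime coefficients, so it becomes the first coordinate after a
change of basis of $\zz^2$. By the uniform continuity of $p$, the
difference between $r\pr(L_iU_r=j)$ and the density of $L_iZ$ at $j/r$
therefore tends to zero uniformly in $j$. It follows that
$H(L_iU_r)-\log r\to h(L_iZ)$ for $0\leq i\leq m$. The terms $\log r$
cancel on each side of (\ref{eq:discrete}), and we obtain (\ref{eq:cont})
with $\gamma=\sigma$.

Conversely, suppose that (\ref{eq:cont}) always holds for some
$\gamma\geq1$. Let $G\subset\zz^2$ be a nonempty finite set on which $L_0$
is injective, and let $U$ be uniform on $G$. Let $W$ be independent of
$U$, with a fixed continuous, compactly supported density, and put
$Z:=U+\varepsilon W$. For small $\varepsilon>0$, the vector $Z$ determines
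$U$, and $L_iZ$ determines $L_iU$. Hence
\begin{align*}
h(Z)&=H(U)+h(W)+2\log\varepsilon,\\
h(L_iZ)&=H(L_iU)+h(L_iW)+\log\varepsilon.
\end{align*}
As $H(L_0U)=H(U)=\log|G|$, inequality (\ref{eq:cont}) yields
$$
\log|G|\leq\gamma\max_{i\geq1}\log|L_i(G)|+C',
$$
where $C'$ does not depend on $G$. Apply this to the flattening of the
Cartesian power $G^N$, divide by $N$, and let $N\to\infty$. This removes
$C'$, and shows that $\sigma\leq\gamma$.
\end{proof}

\section{Proof of Proposition \ref{prop:growth}}

By (\ref{eq:easy}), we have $\log s_q(n)\geq n(\log q-\delta_q)$ for every
$n$.

For the other direction, fix $f\colon\efq^m\to\efq^m$ and
$\varepsilon>0$, and put $\eta:=m\log q-\loss(f)$. Write a vector of
$\efq^{qmN}$ as $\bx=(\bx_{c,j})$, with blocks $\bx_{c,j}\in\efq^m$
indexed by $c\in\efq$ and $1\leq j\leq N$. Define
$F(\bx):=(g_c(\bx_{c,j}))_{c,j}$, so that
$$
F(\bx)+k\bx=\big(g_{c+k}(\bx_{c,j})\big)_{c,j}.
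$$
For uniform $\bx$ and fixed $k$, this is a sequence, indexed by $j$, of
$N$ independent and identically distributed variables of entropy $q\eta$.
So for large $N$, there is a typical set $T_k$ of size at most
$2^{N(q\eta+\varepsilon)}$ that contains $F(\bx)+k\bx$ with probability at
least $1-1/(3q)$. Then $\bigcup_kT_k$ contains $F(\bx)+\efq\bx$ for at
least two thirds of all $\bx$. By Lemma \ref{lem:rotate},
$$
s_q(qmN)=O\big(N2^{N(q\eta+\varepsilon)}\big)\qquad(N\to\infty).
$$
If $K$ is a Kakeya set, then so is $K\times\efq$, and hence
$s_q(n+1)\leq qs_q(n)$. Since $\varepsilon$ was arbitrary, it follows that
$$
\limsup_{n\to\infty}\frac{\log s_q(n)}{n}\leq\frac\eta m
=\log q-\frac{\loss(f)}{m}.
$$
Taking the supremum of $\loss(f)/m$ proves the formula for the limit. The
upper bound on $\delta_q$ now follows from (\ref{eq:dkss}), and the lower
bound is given by the square \cite[Prop.~3]{SZ}. \qed

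\begin{remark}
{\rm
The exponential factor $(3/4)^{d/2}$ in Lemma \ref{lem:volume} cannot be
improved by replacing the ball with another body. By the sharp form of
Young's convolution inequality \cite{Bec}, if $S\subset\rr^d$ has finite
measure, then the set of $(\by_0,\by_1)$ with $\by_0,\by_1,-\by_0-\by_1\in
S$ has measure at most $(3/4)^{d/2}\operatorname{vol}(S)^2$. We do not
know whether $s_3(n)^{1/n}\to12^{1/4}$, or whether
$\SD(x,y,x+y;\,x-y)=\log12/\log4$. By Theorem \ref{thm:cont}, the second
question asks whether the Gaussian pair described in the introduction
gives the best constant in (\ref{eq:cont}).
}
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bec} W.~Beckner, {\em Inequalities in Fourier analysis}, Ann. of
Math., 102, pp. 159--182, 1975.

\bibitem{Beh} F.~A.~Behrend, {\em On sets of integers which contain no
three terms in arithmetical progression}, Proc. Nat. Acad. Sci. U.S.A.,
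32, pp. 331--332, 1946.

\bibitem{Bou} J.~Bourgain, {\em On the dimension of Kakeya sets and
related maximal inequalities}, Geom. Funct. Anal., 9, pp. 256--282, 1999.

\bibitem{BC} B.~Bukh and T.-W.~Chao, {\em Sharp density bounds on the
finite field Kakeya problem}, Discrete Analysis, 2021; arXiv:2108.00074.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University
Press, 2011.

\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, {\em
Extensions to the method of multiplicities, with applications to Kakeya
sets and mergers}, SIAM J. Comput., 42, pp. 2305--2328, 2013.

\bibitem{GGTW} B.~Georgiev, J.~G\'omez-Serrano, T.~Tao, and A.~Z.~Wagner,
{\em Mathematical exploration and discovery at scale}, arXiv:2511.02864.

\bibitem{GR} B.~Green and I.~Z.~Ruzsa, {\em On the arithmetic Kakeya
conjecture of Katz and Tao}, Period. Math. Hungar., 78, pp. 135--151,
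2019; arXiv:1712.02108.

\bibitem{HRY} F.~Hennecart, G.~Robert, and A.~Yudin, {\em On the number of
sums and differences}, Ast\'erisque, 258, pp. 173--178, 1999.

\bibitem{KT} N.~H.~Katz and T.~Tao, {\em Bounds on arithmetic projections,
and applications to the Kakeya conjecture}, Math. Res. Lett., 6,
pp. 625--630, 1999.

\bibitem{KLSS} S.~Kopparty, V.~F.~Lev, S.~Saraf, and M.~Sudan, {\em
Kakeya-type sets in finite vector spaces}, J. Algebraic Combin., 34,
pp. 337--355, 2011; arXiv:1003.3736.

\bibitem{KM} J.~K\"orner and K.~Marton, {\em How to encode the modulo-two
sum of binary sources}, IEEE Trans. Inform. Theory, 25, pp. 219--221,
1979.

\bibitem{Lemm} M.~Lemm, {\em New counterexamples for sums-differences},
Proc. Amer. Math. Soc., 143, pp. 3863--3868, 2015.

\bibitem{Loe} H.-A.~Loeliger, {\em Averaging bounds for lattices and
linear codes}, IEEE Trans. Inform. Theory, 43, pp. 1767--1773, 1997.

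\bibitem{MW} A.~V.~Makkuva and Y.~Wu, {\em Equivalence of
additive-combinatorial linear inequalities for Shannon entropy and
differential entropy}, IEEE Trans. Inform. Theory, 64, pp. 3579--3589,
2018.

\bibitem{SZ} Y.~Shany and R.~Zamir, {\em A lower bound on the average
entropy of a function determined up to a diagonal linear map on
$\mathbb{F}_q^n$}, arXiv:1105.3793.

\bibitem{Tao} T.~Tao, {\em Sum-difference exponents for boundedly many
slopes, and rational complexity}, arXiv:2511.15135.

\bibitem{Zamir} R.~Zamir, {\em Anti-structure problems}, in Proc. Int.
Zurich Seminar on Communications, pp. 91--94, 2012; arXiv:1109.0414.

\end{thebibliography}
\end{document}
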